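\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\DontPrintSemicolon

\newcommand{\oavi}{\textnormal{\texttt{OAVI}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xx}{\mathbf{x}}
\DeclareMathOperator{\mse}{mse}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Bounding Approximate Vanishing Ideal Computations by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{oracle approximate vanishing ideal algorithm} (\oavi{}) describes a finite set
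$X\subseteq[0,1]^n$ by polynomials with mean squared error at most $\psi$ and coefficient
$\ell_1$-norm at most $\tau$. Wirth, Kera, and Pokutta proved that it stops by degree
$D=\lceil-\log(\psi)/\log(4)\rceil$ if $\tau\geq(3/2)^D$, which bounds the size of its output
independently of $|X|$. We give a shorter proof of this theorem, with the same constants, in which
one count of the summands of a product replaces the coefficient estimates. The polynomial behind the
proof is theirs, and we show that on the Boolean cube it can be the only one that works. The same
count, applied to a sum, yields a sample-independent bound for every $\tau\geq2$.
\end{abstract}

\section{Introduction}

Polynomial equations that are nearly satisfied by the samples of one class are useful features for
telling that class apart from others \citep{livni2013}. Given a data set
$X=\{\xx_1,\ldots,\xx_m\}\subseteq\R^n$, the \emph{oracle approximate vanishing ideal algorithm}
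(\oavi{}) of \citet{wirth2022} finds such equations by visiting monomials in increasing order. Each
visited monomial either becomes the leading term of an equation, stored in a set $\cG$ of
\emph{generators}, or joins a set $\cO$ of monomials available to later equations. Every visit costs
one constrained least-squares problem, so the running time is governed by $|\cG|+|\cO|$.

The main theorem of \citet[Theorem~4.2]{wirth2023} bounds $|\cG|+|\cO|$ without reference to $m$.
It is the reason why \oavi{} can be run in time linear in the number of samples, and its proof is the
subject of this paper.

\subsection{Contributions}

\textbf{A proof by counting.}
We prove the theorem at full strength by writing $2s-1$ as $s+s-1$ and multiplying out $D$ such
factors (Theorem~\ref{thm:main}). The support, the leading coefficient, and the $\ell_1$-norm bound
are then read off together. Beyond the definition of \oavi{}, no result on vanishing ideals is used.

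\noindent\textbf{A bound for every $\tau\geq2$.}
Replacing the product by a sum removes the link between $\tau$ and $\psi$, at the price of a larger
degree (Theorem~\ref{thm:small_tau}).

\noindent\textbf{The limits of simplification.}
The original proof is already short, and ours compares the oracle's answer with the same polynomial.
The gain is thus a simpler verification, not a different strategy. Any proof that exhibits a
polynomial for this comparison has to produce that very polynomial on some inputs
(Proposition~\ref{prop:cube}).

\subsection{Related work}

The monomial-by-monomial computation of vanishing ideals is due to \citet{moller1982}. Versions for
noisy data were developed by \citet{heldt2009} and \citet{fassino2010}, among others. For \oavi{},
\citet{wirth2022} obtained the bounds $|\cO|\leq m$ and $|\cG|\leq n|\cO|$ when the coefficients are
unconstrained. The closest work is that of \citet{wirth2023}, whose proof is the only earlier proof
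of Theorem~\ref{thm:main} known to us. The idea of shifting every variable of a monomial by $1/2$
belongs to them. For a product of distinct variables, the shifted monomial is a classical polynomial
of least deviation from zero on the cube, see \citet{sloss1965} and
\citet[Theorem~5]{dressler2024}. The orthogonality argument in Appendix~\ref{sec:cube_proof} is
standard in the Fourier analysis of Boolean functions \citep{odonnell2014}.

\section{Preliminaries}

Polynomials have real coefficients and variables $t_1,\ldots,t_n$. Monomials, including $1$, are
called \emph{terms}. They are ordered by degree, with ties broken lexicographically, and there are
$\binom{d+n}{d}$ terms of degree at most $d$. A \emph{proper divisor} of a term $u$ is a term other
than $u$ that divides $u$. For a polynomial $f$, we write $\|f\|_1$ for the sum of the absolute
values of its coefficients. Its \emph{mean squared error} on $X=\{\xx_1,\ldots,\xx_m\}$ is
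\[
    \mse(f,X)=\frac1m\sum_{i=1}^m f(\xx_i)^2 .
\]

\begin{definition}[Border]
For a set of terms $\cO$, the \emph{border} $\partial_d\cO$ consists of the terms of degree $d$
whose proper divisors all lie in $\cO$.
\end{definition}

\begin{definition}[Candidate]
Given a set of terms $\cO$ and $\tau\geq1$, a \emph{candidate} for a term $u\notin\cO$ is a
polynomial $f=u+\sum_{v\in\cO}c_v v$ with $\|f\|_1\leq\tau$.
\end{definition}

\section{Oracle approximate vanishing ideal algorithm (\oavi{})}

Algorithm~\ref{alg:oavi} restates \oavi{} in this language. Since $\|f\|_1\leq\tau$ means
$\sum_v|c_v|\leq\tau-1$, Line~\ref{line:oracle} is the least-squares problem over an $\ell_1$-ball
in \citet[Algorithm~1]{wirth2023}. As in their theorem, the oracle solves it exactly. We say that
\oavi{} \emph{stops by degree $d$} if it terminates without visiting a term of degree greater
than $d$.

\begin{algorithm}[ht]
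\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A finite nonempty set $X\subseteq\R^n$, an error bound $\psi\geq0$, and a norm bound
$\tau\geq1$.}
\Output{Generators $\cG$ and terms $\cO$.}
$\cG\gets\emptyset$, $\cO\gets\{1\}$, $d\gets1$\;
\While{$\partial_d\cO\neq\emptyset$}{
    \For{$u\in\partial_d\cO$, in increasing order}{
        $g\gets$ a candidate for $u$ that minimizes $\mse(\cdot,X)$\label{line:oracle}\;
        \eIf{$\mse(g,X)\leq\psi$}{add $g$ to $\cG$\;}{add $u$ to $\cO$\;}
    }
    $d\gets d+1$\;
}
\caption{\oavi{}}\label{alg:oavi}
\end{algorithm}

\section{The size of \oavi{}'s output}

Section~\ref{sec:main} contains the whole proof of the main theorem. The two subsections after it
are complements.

\subsection{Sample-independent bound on $|\cG|+|\cO|$}\label{sec:main}

\begin{theorem}[Output size, \citealp{wirth2023}]\label{thm:main}
Let $X\subseteq[0,1]^n$ be finite and nonempty, $0<\psi<1$, $D=\lceil-\log(\psi)/\log(4)\rceil$, and
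$\tau\geq(3/2)^D$. Then \oavi{} stops by degree $D$, and $|\cG|+|\cO|\leq\binom{D+n}{D}$.
\end{theorem}

\begin{proof}
Write any $u\in\partial_D\cO$ as a product $s_1\cdots s_D$ of variables, repetitions allowed, and
multiply out
\begin{equation}\label{eq:p}
    p=(s_1+s_1-1)\cdots(s_D+s_D-1).
\end{equation}
Of the $3^D$ summands, $2^D$ equal $u$. Up to sign, the others are proper divisors of $u$ and so lie
in $\cO$. As $3^D/2^D\leq\tau$, this makes $p/2^D$ a candidate for $u$. On $X$, every factor of $p$
lies in $[-1,1]$, so $\mse(p/2^D,X)\leq4^{-D}\leq\psi$.

Hence no term of degree $D$ enters $\cO$, and $\partial_{D+1}\cO$ is empty. The bound follows
because the members of $\cG$ and $\cO$ have distinct leading terms of degree at most $D$.
\end{proof}

\begin{remark}[Comparison with the original proof]
\citet{wirth2023} work with $h=\prod_j(t_j-\frac12)^{\alpha_j}$, where $u=\prod_j t_j^{\alpha_j}$
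has an arbitrary degree $d$. They treat the norm of $h$ separately from its support and leading
coefficient. The bound $\|h\|_1\leq(3/2)^d$ is stated without derivation, and the reader supplies it
from the binomial theorem or from submultiplicativity of $\|\cdot\|_1$. A five-step chain then bounds
the error, and the resulting inequality is solved for $d$. For $d=D$, we have $h=p/2^D$. Because every
summand of \eqref{eq:p} has coefficient $\pm1$, one count gives all three properties of the
coefficients, whether or not variables repeat. The error estimate reduces to $|p|\leq1$, and only
one degree is examined.
\end{remark}

\oavi{} calls its oracle $|\cG|+|\cO|-1$ times, on problems with $m$ rows and at most $|\cO|$
unknowns. Suppose that the cost of a call is linear in $m$ and polynomial in the number of unknowns.
For fixed $\psi$, Theorem~\ref{thm:main} then recovers the conclusion of \citet{wirth2023}: the total
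cost is linear in $m$ and polynomial in $n$.

\subsection{A bound for every $\tau\geq2$}

In Theorem~\ref{thm:main}, the norm bound $\tau$ has to grow as $\psi$ shrinks. Independence of $m$
does not require this.

\begin{theorem}[Output size for small $\tau$]\label{thm:small_tau}
Let $X\subseteq[0,1]^n$ be finite and nonempty, $0<\psi<1$, $E=\lceil\psi^{-1/2}\rceil$, and
$\tau\geq2$. Then \oavi{} stops by degree $E$, and $|\cG|+|\cO|\leq\binom{E+n}{E}$.
\end{theorem}

\begin{proof}
Write any $u\in\partial_E\cO$ as a product $s_1\cdots s_E$ of variables and let
\[
    q=(u-u/s_1)+\cdots+(u-u/s_E).
\]
Of the $2E$ summands, $E$ equal $u$ and the others lie in $\cO$ up to sign, so $q/E$ is a candidate
for $u$. For $\xx\in X$, the number $-q(\xx)=\sum_i(1-s_i(\xx))\prod_{j\neq i}s_j(\xx)$ is the
probability of exactly one failure in $E$ independent trials with success probabilities
$s_1(\xx),\ldots,s_E(\xx)$. Thus $|q|\leq1$ on $X$ and $\mse(q/E,X)\leq E^{-2}\leq\psi$. No term of
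degree $E$ enters $\cO$, and we conclude as before.
\end{proof}

\subsection{Sharpness on the Boolean cube}

One might hope to prove Theorem~\ref{thm:main} with a polynomial that has fewer terms than $p$, such
as $q$. The next result, proved in Appendix~\ref{sec:cube_proof}, rules this out. A term is
\emph{squarefree} if it is a product of distinct variables.

\begin{proposition}[Sharpness and uniqueness]\label{prop:cube}
Let $0<\psi<1$, $D=\lceil-\log(\psi)/\log(4)\rceil$, $\tau\geq2$, $n>D$, and $X=\{0,1\}^n$.
\begin{enumerate}
    \item \oavi{} visits all $\binom nD$ squarefree terms of degree $D$.
    \item If $\psi=4^{-D}$ and $u=s_1\cdots s_D$ is squarefree, then any candidate $f$ for $u$ with
    $\mse(f,X)\leq\psi$ equals $p/2^D$, where $p$ is given by \eqref{eq:p}.
    \item If $\psi=4^{-D}$ and $\tau<(3/2)^D$, then \oavi{} visits all $\binom{n}{D+1}$ squarefree
    terms of degree $D+1$.
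\end{enumerate}
\end{proposition}

By the first part, the degree $D$ in Theorem~\ref{thm:main} is attained, and for fixed $\psi$ the
bound $\binom{D+n}{D}$ is attained up to a factor $1-o(1)$ as $n\to\infty$. By the third part, both
conclusions of Theorem~\ref{thm:main} can fail whenever $2\leq\tau<(3/2)^D$.

\appendix

\section{Proof of Proposition~\ref{prop:cube}}\label{sec:cube_proof}

\begin{proof}
Let $\langle f,g\rangle$ be the average of $fg$ over $X=\{0,1\}^n$. Suppose that \oavi{} visits a
squarefree term $u=s_1\cdots s_d$, and put $p=\prod_{i=1}^d(2s_i-1)$. On $X$, the polynomial $p$ takes
the values $\pm1$ and equals $1$ wherever $u\neq0$. Therefore $\langle p,p\rangle=1$ and
$\langle p,u\rangle=2^{-d}$.

At the time of the visit, each $v\in\cO$ has degree at most $d$ and differs from $u$, so some $s_i$
does not occur in $v$. Flipping that coordinate preserves $v$ and negates $p$, which gives
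$\langle p,v\rangle=0$. Every candidate $f$ for $u$ thus satisfies $\langle p,f\rangle=2^{-d}$, and
expanding the square yields
\begin{equation}\label{eq:pythagoras}
    \mse(f,X)=4^{-d}+\mse(f-p/2^d,X).
\end{equation}

\begin{enumerate}
    \item For $d<D$, we have $4^{-d}>\psi$. By \eqref{eq:pythagoras}, every visited squarefree term
    of degree $d$ enters $\cO$. Divisors of squarefree terms are squarefree, so by induction all
    squarefree terms of degrees $1,\ldots,D$ are visited.

    \item If $t_j^2$ is visited, then $t_j^2-t_j$ is a candidate that vanishes on $X$. Hence $t_j^2$
    never enters $\cO$, its proper multiples are never visited, and all terms in $\cO$ are
    squarefree. It follows that $r=f-p/2^D$ has only squarefree terms. By \eqref{eq:pythagoras}, $r$
    vanishes on $X$. Suppose that $r\neq0$, and choose a term of least degree with nonzero coefficient
    in $r$. At the point of $X$ where exactly the variables of this term equal $1$, the value of $r$
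    is that coefficient, a contradiction.

    \item For squarefree $u$ of degree $D$, we have $\|p\|_1=\sum_{k=0}^D\binom Dk2^k=3^D$, so
    $p/2^D$ is not a candidate. By the first two parts, every squarefree term of degree at most $D$
    lies in $\cO$ once degree $D$ has been processed. All squarefree terms of degree $D+1$ then lie in
    $\partial_{D+1}\cO$. \qedhere
\end{enumerate}
\end{proof}

\end{document}
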